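# How Much Can Clustering Improve the Variance of Differentially Private Randomized Experiments?

Claude

*Autonomous unpublished manuscript*

## Abstract

Releasing privatized user-level outcomes lets an analyst estimate a treatment effect on any segment of users, at the price of extra variance. Javanmard, Mirrokni and Pouget-Abadie proposed lowering this price by exploiting clusters of similar users. We determine, up to absolute constants, the lowest price that any unbiased scheme can pay.

Let outcomes take $K$ equally spaced values in $[0,1]$, let $\phi$ bound the average intra-cluster variance, and let $\eta=1/(e^\varepsilon-1)$. The optimal variance per user is of order $\eta^2+\min\{K\eta,\ \eta+\phi^{1/3}\eta^{2/3}\}$. It is attained as soon as each arm of each cluster has two users. We also find the optimal rate when the analyst knows the clusters but the mechanism does not. For large clusters, showing them to the mechanism gains at most a factor $\Theta(e^{2\varepsilon/9}\varepsilon^{-1/3})$ when $\varepsilon\ge1$, and this factor is attained.

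## 1. Introduction

Differential privacy protects the participants of an experiment but makes causal estimates noisier. Non-sensitive attributes often predict outcomes, so one may hope that grouping similar participants reduces the noise required.

Javanmard et al. (2025) pursue this idea with their Cluster-DP mechanism. They bound its added variance by a multiple of the intra-cluster variance plus a remainder. They give no lower bound over all mechanisms, so the value of a good clustering is left open.

**Motivating application.** We keep their advertising scenario. A platform releases privatized outcomes once, and an advertiser then estimates the effect of a campaign on a segment that it never discloses. Two questions arise. How small can the added variance be for clusters of a given quality? And must the platform know the clusters, or is it enough that the advertiser does?

Our answers are the following two rates. With $\eta=1/(e^\varepsilon-1)$, let

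$$V_{\rm aware}=\eta^2+\min\big\{K\eta,\ \eta+\phi^{1/3}\eta^{2/3}\big\},\tag{1}$$

$$V_{\rm blind}=\eta^2+\min_{2\le N\le M\le K}\Big\{\eta N+\frac{\mathbb I(M<K)}{M^2}+\phi\log\frac{\log M}{\log N}\Big\},\tag{2}$$

where $N$ and $M$ are real. The first is optimal among all mechanisms, and the second among mechanisms that do not see the clusters. The lower bounds allow a trusted curator, correlated noise and arbitrary unbiased estimators.

For $\varepsilon\le1$, it follows that clustering gains only a constant factor. For larger budgets it gains up to a factor of order $\min\{K,e^{\varepsilon/3}\}$, and cluster quality enters through a cube root.

**Organization of the paper.** Section 2 sets up the problem and evaluates the existing mechanisms. Section 3 presents two new mechanisms, which attain (1) and (2). Section 4 gives the matching lower bounds and compares the rates. All proofs are in the Appendix.

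### 1.1 Related works

**Causal inference under privacy constraints.** Kancharla and Kang (2021) and Ohnishi and Awan (2023) study locally privatized experiments. The closest work is Javanmard et al. (2025), which adapts the clustered randomized response of Esfandiari et al. (2022). We take from it the design, the homogeneity measure and the unbiasedness requirement.

**Unbiased randomizers.** Without clusters, staircase noise has variance $\Theta(e^{-2\varepsilon/3})$ for large $\varepsilon$ (Geng and Viswanath, 2016). The exact worst-case variance for small $\varepsilon$ is the subject of arXiv:2612.46025. Badanidiyuru et al. (2023) spend part of the budget on estimating a prior, and then compute an optimal unbiased randomizer by linear programming. They describe its structure but give no rate in terms of the prior's variance. Lower bounds for unbiased private estimation appear in Asi et al. (2022), Nikolov and Tang (2023) and Kamath et al. (2023). Our two-point bound and our reduction to one unit are arguments of this known kind.

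**Side information.** The cluster-blind problem is a private analogue of coding with side information at the decoder (Wyner and Ziv, 1976). Mayekar et al. (2021) study such quantizers for mean estimation under communication limits.

**Borrowed tools.** We use rounding at geometric scales (Horváth et al., 2022), weights that decay with Hamming distance (Asi and Duchi, 2020), signed-digit arithmetic (Avizienis, 1961), and the I-MMSE identity (Guo et al., 2005).

## 2. Causal Objective, Privacy Setting, and Baselines

We write $\lesssim$, $\gtrsim$ and $\asymp$ for bounds up to absolute constants. Throughout, $\varepsilon>0$, $K\ge2$ and $\phi\in(0,1]$.

**Causal objective.** There are $n$ units, with potential outcomes $y_i(0),y_i(1)$ in $\mathcal Y=\{0,\frac1{K-1},\dots,1\}$. In cluster $c$, of size $n_c$, a uniformly random set of $n_{1,c}\ge1$ units is treated and the other $n_{0,c}\ge1$ are controls. An *experiment* consists of the clusters, these counts and the potential outcomes. We write $z$ for the assignment and $y_i=y_i(z_i)$. A *group* is one arm of one cluster.

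For a segment $\mathcal S\subseteq[n]$, the non-private stratified estimator of $\frac1n\sum_{i\in\mathcal S}(y_i(1)-y_i(0))$ is

$$\hat\tau^{\rm NoDP}_{\mathcal S}=\sum_{i\in\mathcal S}w_iy_i,\qquad w_i=(2z_i-1)\frac{n_{c_i}}{n\,n_{z_i,c_i}}.$$

Let $\kappa=\sum_iw_i^2$, which equals $4/n$ in a balanced design. Let $S^2(\vec y_c(a))$ be the sample variance of the $y_i(a)$ in cluster $c$, and put

$$\Phi=\frac1\kappa\sum_{a,c}\frac{n_c^2}{n^2}\frac{S^2(\vec y_c(a))}{n_{a,c}}.$$

This weighted average of intra-cluster variances is $(\phi_0+\phi_1)/\kappa$ in the notation of Javanmard et al. Let $\bar y_{(i)}$ be the observed mean of the group of $i$. Since the sample variance is unbiased under simple random sampling,

$$\mathbb E_z\sum_iw_i^2(y_i-\bar y_{(i)})^2\le\kappa\Phi.\tag{3}$$

**Privacy setting.** A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-label DP if $\mathbb P[\mathcal M(y)\in E]\le e^\varepsilon\mathbb P[\mathcal M(y')\in E]+\delta$ for all events $E$ and all outcome vectors $y,y'$ that differ in one entry. We omit $\delta$ when it is zero. The mechanism may use $z$ and the clusters. It is *cluster-blind* if it uses only $y$ and $z$.

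**Definition 2.1.** A *scheme* is a mechanism together with an estimator $\hat\tau_{\mathcal S}$ for every segment. The estimators may use the release, $z$ and the clusters. The scheme is *valid* if $\mathbb E[\hat\tau_{\mathcal S}\mid z]=\hat\tau^{\rm NoDP}_{\mathcal S}$ for all outcomes, assignments and segments. Its variance gap on an experiment is

$${\rm Gap}=\frac1\kappa\max_{\mathcal S}\big({\rm Var}[\hat\tau_{\mathcal S}]-{\rm Var}[\hat\tau^{\rm NoDP}_{\mathcal S}]\big)=\frac1\kappa\max_{\mathcal S}\mathbb E\big(\hat\tau_{\mathcal S}-\hat\tau^{\rm NoDP}_{\mathcal S}\big)^2.$$

The maximum reflects that the segment is unknown to the platform. A single known segment could be served by one noisy aggregate. Cluster-DP is valid, and its worst segment is the whole population. For that mechanism, $\kappa\cdot{\rm Gap}$ is therefore exactly the quantity bounded in Theorem 3.5 of Javanmard et al.

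**The Uniform-Prior-DP baseline.** Randomized response on $q$ symbols maps $x$ to $o$ with probability $(\eta+\mathbb I(o=x))/(1+q\eta)$, and is $\varepsilon$-DP. For any function $F$, the estimate $\hat F=(1+q\eta)F(o)-\eta\sum_uF(u)$ satisfies

$$\mathbb E\hat F=F(x),\qquad{\rm Var}\,\hat F\le q\eta(1+q\eta)(\max F-\min F)^2.\tag{4}$$

The bound follows from ${\rm Var}\,F(o)\le\mathbb E(F(o)-F(x))^2$. Uniform-Prior-DP applies this randomizer to each outcome.

**The Cluster-DP baseline.** Cluster-DP replaces each outcome, with probability $\lambda$, by a draw from a noisy group histogram whose entries are at least $\gamma$. Theorem 3.1 of Javanmard et al. certifies it as $\varepsilon$-label DP for a budget satisfying $\varepsilon\ge\log(1+\frac{1-\lambda}{\lambda\gamma})$.

**Proposition 2.2.** *Under this calibration, on every experiment, the gap of Cluster-DP is at least the gap of Uniform-Prior-DP with the same $\varepsilon$. Both are at least $K\eta(1+K\eta)/12$.*

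Under pure privacy, then, a gain from clustering requires a different mechanism.

## 3. The Pair-DP and Digit-DP Mechanisms

For bounded $\varepsilon$, a one-bit report already attains both rates. The two mechanisms below are for $\varepsilon\ge\varepsilon_0$, a sufficiently large absolute constant. "Rounding" always means unbiased random rounding to an adjacent grid point.

**Pair-DP.** Split each group into blocks of two or three units, without looking at outcomes, and privatize the blocks independently. Let $\theta=5e^{-\varepsilon}$ and fix an integer $1\le N\le\theta^{-1/3}$. Let $s_0\le1$ be the smallest power of two that is at least $\sqrt{\theta N^3}$. The *scales* are $s_0,2s_0,\dots,1$.

A block of size $b$ has two kinds of outputs:

- An *anchor* is a pair $(s,g)$, where $s$ is a scale and $g\in([0,1]\cap\frac sN\mathbb Z)^b$ satisfies $\max g-\min g\le3s$.
- A *corner* is a point $g\in\{-1,2\}^b$.

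Write $g_o$ for the vector carried by output $o$. On outcomes $y\in[0,1]^b$, with spread $d=\max y-\min y$, the mechanism proceeds as follows.

1. Take the smallest scale $s\ge d$. Let $\rho_y$ be the law of the anchor obtained by rounding each coordinate to $\frac sN\mathbb Z$.
2. Give every anchor $(s,g)$, at every scale, the decoy weight $u_y=\theta^{\max\{1,k\}}$, where $k=\#\{j:|y_j-g_j|\ge s/N\}$. Give every corner the decoy weight $u_y=\theta$.
3. Compute $\beta=\sum_ou_y(o)(g_o-y)$ and $J=\sum_ou_y(o)\|g_o-y\|_\infty$. Let $q_y$ be the product law on the corners with mean $y-\beta/J$, a point of $[-1,2]^b$.
4. Draw $o$ with probability proportional to $\rho_y+u_y+Jq_y$, and release $\hat y=g_o$.

A single draw thus conveys both the location of the block and the outcomes within it. No budget is set aside to learn a prior.

**Digit-DP.** This mechanism is cluster-blind, and each user can run it alone. Its parameters are integers $Q\ge R\ge8$ and a law on subsets $W\subseteq\{0,\dots,B-1\}$, where $B=\lfloor\log_RQ\rfloor$.

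1. Round $(Q-1)y_i$ to an integer $x$.
2. Write $x=\sum_{k<B}x_kR^k$ in base $R$, allowing the top digit $\lceil Q/R^{B-1}\rceil$ values.
3. Draw $W$ independently of the data. Release $W$ and one randomized response on the string $(x_k)_{k\in W}$.

The analyst compensates for the missing digits using the other members of the group.

### 3.1 Privacy guarantees

**Theorem 3.1.** *For $\varepsilon\ge\varepsilon_0$, Pair-DP and Digit-DP are $\varepsilon$-label DP.*

### 3.2 Estimation and variance guarantees

Our estimators have the form $\hat\tau_{\mathcal S}=\sum_{i\in\mathcal S}w_i\hat y_i$. The parameters are tuned to $\phi$, but privacy and validity hold whether or not $\Phi\le\phi$.

**Theorem 3.2.** *For all $\varepsilon,K,\phi$, some valid $\varepsilon$-label DP scheme has ${\rm Gap}\lesssim V_{\rm aware}$ on every experiment with $\Phi\le\phi$ and all $n_{a,c}\ge2$. For $\varepsilon\ge\varepsilon_0$, Pair-DP has ${\rm Gap}\lesssim\eta N+\Phi/N^2$.*

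Two units per group is the least one can ask for. With one unit per group, every vector of observed outcomes is consistent with $\Phi=0$.

Two are enough because homogeneous blocks lie near the diagonal, and most of the fine anchors there differ from a given block in every coordinate. Those anchors need decoy weight only $\theta^b$.

**Theorem 3.3.** *There is an absolute constant $C_0$ such that the following holds. For all $\varepsilon,K,\phi$, some valid cluster-blind $\varepsilon$-label DP scheme has ${\rm Gap}\lesssim V_{\rm blind}$ on every experiment with $\Phi\le\phi$ and all $n_{a,c}\ge C_0\,\varepsilon\log(2+\varepsilon)$.*

The three terms inside the minimum in (2) are the costs of randomized response on about $N$ symbols, of rounding to $M$ levels, and of the missing digits.

## 4. Lower Bounds and Comparison

**Theorem 4.1.** *Fix any clustering with a balanced design and $n\ge16/\phi$, and let $0\le\delta\le1/16$. For every valid $(\varepsilon,\delta)$-label DP scheme, there are potential outcomes with $\Phi\le\phi$ and*
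$${\rm Gap}\gtrsim\min\{V_{\rm aware},\ \phi/\delta\}.$$

Here $\phi/0=\infty$. Large clusters are therefore no better than clusters of four, up to constants. Allowing $\delta\le\min\{1/16,\phi/V_{\rm aware}\}$ does not change the rate.

**Theorem 4.2.** *Fix $\varepsilon,K,\phi$ and $m\ge1$, and let $n$ be sufficiently large. Consider a cluster-blind $\varepsilon$-label DP scheme that is valid whenever all $n_{a,c}\ge m$. On some such experiment with $\Phi\le\phi$, it has ${\rm Gap}\gtrsim V_{\rm blind}$.*

The table evaluates (1) and (2) for $K\ge e^{\varepsilon/2}$ and $\phi=e^{-\alpha\varepsilon}$, with $\alpha$ fixed and $\varepsilon\to\infty$.

| Homogeneity | Mechanism sees the clusters | Only the analyst sees them |
|---|---|---|
| $0\le\alpha<2/3$ | $e^{-(2+\alpha)\varepsilon/3}$ | $e^{-2\varepsilon/3}$ |
| $\alpha=2/3$ | $e^{-8\varepsilon/9}$ | $e^{-2\varepsilon/3}(\log\varepsilon)/\varepsilon$ |
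| $2/3<\alpha<1$ | $e^{-(2+\alpha)\varepsilon/3}$ | $e^{-\alpha\varepsilon}$ |
| $\alpha=1$ | $e^{-\varepsilon}$ | $e^{-\varepsilon}\log\varepsilon$ |
| $\alpha>1$ | $e^{-\varepsilon}$ | $e^{-\varepsilon}$ |

Moderately good clusters improve the rate only if the platform knows them. For very good clusters, it is enough that the advertiser does.

**Corollary 4.3.** *For $\varepsilon\ge1$,*
$$\sup_{K,\phi}\frac{V_{\rm blind}}{V_{\rm aware}}\asymp e^{2\varepsilon/9}\varepsilon^{-1/3}.$$

## 5. Conclusion

Under pure label privacy, (1) and (2) give the value of a clustering for unbiased user-level release, at every budget and every number of outcomes. We have not optimized the constants, including $\varepsilon_0$, so our mechanisms establish rates and are not tuned for deployment. The cluster-blind rate remains open for very small clusters and for $\delta>0$.

## References

- Asi, Duchi. Instance-optimality in differential privacy via approximate inverse sensitivity mechanisms. NeurIPS, 2020.
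- Asi, Feldman, Talwar. Optimal algorithms for mean estimation under local differential privacy. ICML, 2022.
- Avizienis. Signed-digit number representations for fast parallel arithmetic. IRE Trans. Electronic Computers, 1961.
- Badanidiyuru, Ghazi, Kamath, Kumar, Leeman, Manurangsi, Varadarajan, Zhang. Optimal unbiased randomizers for regression with label differential privacy. NeurIPS, 2023.
- Esfandiari, Mirrokni, Syed, Vassilvitskii. Label differential privacy via clustering. AISTATS, 2022.
- Geng, Viswanath. The optimal noise-adding mechanism in differential privacy. IEEE Trans. Inf. Theory, 2016.
- Guo, Shamai, Verdú. Mutual information and minimum mean-square error in Gaussian channels. IEEE Trans. Inf. Theory, 2005.
- Horváth et al. Natural compression for distributed deep learning. MSML, 2022.
- Javanmard, Mirrokni, Pouget-Abadie. Improving the variance of differentially private randomized experiments through clustering. ICML, 2025. arXiv:2308.00957.
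- Kamath, Mouzakis, Regehr, Singhal, Steinke, Ullman. A bias-variance-privacy trilemma for statistical estimation. arXiv, 2023.
- Kancharla, Kang. A robust, differentially private randomized experiment for evaluating online educational programs with sensitive student data. arXiv, 2021.
- Mayekar, Suresh, Tyagi. Wyner–Ziv estimators: efficient distributed mean estimation with side information. AISTATS, 2021.
- Nikolov, Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
- Ohnishi, Awan. Locally private causal inference for randomized experiments. arXiv:2301.01616, 2023.
- Wyner, Ziv. The rate-distortion function for source coding with side information at the decoder. IEEE Trans. Inf. Theory, 1976.
- Exact minimax risk for locally private unbiased mean estimation in the high-privacy regime. arXiv:2612.46025.

## A. Appendix

### A.1 Notation and common facts

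A *one-unit scheme* is a private randomizer $y\mapsto O$ on $\mathcal Y$, together with decoders $T_\mu(O)$ indexed by a guess $\mu\in\mathcal Y$. We require $\mathbb E[T_\mu\mid y]=y$ for all $\mu$ and $y$. The randomizer does not see $\mu$. Write $v(\mu,y)={\rm Var}(T_\mu\mid y)$.

**Progressions.** For every integer $2\le q\le K$, the set $\mathcal Y$ contains $\{0,h,\dots,(q-1)h\}$ for some $h\ge1/(2q)$. Indeed, take $h=\lfloor\frac{K-1}{q-1}\rfloor/(K-1)$.

**Small budgets.** Suppose $\varepsilon<\varepsilon_0$. Rounding each outcome to $\{0,1\}$ and applying (4) gives ${\rm Gap}\le\frac14+2\eta(1+2\eta)\lesssim\eta^2+\eta$. This proves Theorems 3.2 and 3.3 in that range.

### A.2 Proof of Proposition 2.2

Condition on $z$ and on the noisy histograms. Let $\tilde q$ be the histogram of the group of $i$, and put $r=\lambda/(1-\lambda)$. The debiased outcomes $(\tilde y_i-\lambda\mathbb E_{\tilde q}Y)/(1-\lambda)$ are independent and unbiased, with variances

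$$r\,\mathbb E_{\tilde q}(Y-y_i)^2+r^2\,{\rm Var}_{\tilde q}Y.$$

Let $\mathcal U$ be the uniform law on $\mathcal Y$. We have $\tilde q\ge K\gamma\,\mathcal U$. The calibration gives $r\gamma\ge\eta$, and hence $r\ge K\eta$ because $\gamma\le1/K$. Each variance is therefore at least

$$K\eta\,\mathbb E_{\mathcal U}(Y-y_i)^2+(K\eta)^2\,{\rm Var}_{\mathcal U}Y.$$

This is the variance under Uniform-Prior-DP, where $\tilde q=\mathcal U$ and $r=K\eta$. Finally, ${\rm Var}_{\mathcal U}Y\ge1/12$. ∎

### A.3 Proofs of Theorems 3.1 and 3.2

**Lemma A.1.** *In Pair-DP, $\sum_ou_y(o)\lesssim\sqrt\theta$ and $J\lesssim\theta N+d^2/N^2$.*

*Proof.* There are at most $1/s_0$ scales, and $\theta N/s_0\le\sqrt{\theta/N}$. Fix a scale $s$, and count the anchors with $k$ mismatched coordinates.

Suppose $k<b$. Each matched coordinate has at most two possible values. Each mismatched coordinate lies within $3s$ of a matched one, so it has at most $6N+1$ values. There are thus $O(N^k)$ such anchors, and their total weight is $O(\theta N)$ because $\theta N\le1$. Each satisfies $\|g-y\|_\infty\le4s+d$.

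Suppose $k=b$. There are $O(N^b/s)$ such anchors, of total weight $O((\theta N)^2/s)$. Summed over the scales, this is $O((\theta N)^2/s_0)=O(\theta N)$.

The corners have total decoy weight at most $8\theta$. Hence $\sum_ou_y(o)\lesssim\theta N/s_0\le\sqrt\theta$, and

$$J\lesssim\theta N\Big(1+\frac d{s_0}\Big)\le\theta N+\sqrt{\theta N}\,\frac dN\lesssim\theta N+\frac{d^2}{N^2}.\qquad∎$$

Choose $\varepsilon_0$ so large that $\theta\le1$ and $\sum_ou_y(o)\le1/2$. Then $J\le1$, and the normalizing constant in step 4 lies in $[1,5/2]$.

**Privacy.** Let $y,y'$ differ in one coordinate. The mismatch count of any anchor then changes by at most one. Compare the unnormalized weights:

- An anchor with $k=0$ at $y$ has weight at most $1+\theta$ at $y$, and at least $\theta$ at $y'$.
- An anchor with $k\ge1$ at $y$ has $\rho_y=0$. Its weight is $\theta^k$ at $y$, and at least $\theta^{k+1}$ at $y'$.
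- A corner always has weight in $[\theta,1+\theta]$.

Every probability ratio is thus at most $\frac52\cdot\frac{1+\theta}\theta\le e^\varepsilon$. Digit-DP accesses each outcome through a single randomized response, so it is private as well. This proves Theorem 3.1. ∎

**Validity and variance.** The three parts of the weight contribute $0$, $\beta$ and $-\beta$ to the unnormalized mean of $g_o-y$. So $\mathbb E\hat y=y$. Step 1 uses a scale of at most $s_0+2d$, and $\|g_o-y\|_\infty\le2$ for every output. Therefore

$$\mathbb E\|\hat y-y\|_\infty^2\le\frac{(s_0+2d)^2}{N^2}+2J+4J\lesssim\eta N+\frac{d^2}{N^2}.$$

The blocks are independent and have at most three units. Each satisfies $d^2\le2\sum_{i\in\rm block}(y_i-\bar y_{(i)})^2$. By (3), ${\rm Gap}\lesssim\eta N+\Phi/N^2$.

The choice $N=\max\{1,\lfloor(\phi/\theta)^{1/3}\rfloor\}$ gives ${\rm Gap}\lesssim\eta+\phi^{1/3}\eta^{2/3}$. If $K\eta$ is smaller than this, then $K\eta\lesssim1$, and Uniform-Prior-DP has ${\rm Gap}\lesssim K\eta$ by (4). This proves Theorem 3.2. ∎

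### A.4 Proof of Theorem 3.3

Take a minimizer $(N,M)$ in (2). Truncating both at $\eta^{-1/2}\ge2$ raises the objective by at most $\eta$, so we may assume $M\le\eta^{-1/2}$. Put $\Lambda=\log(\log M/\log N)$, and note that $\Lambda\lesssim\log(2+\varepsilon)$.

**Lemma A.2.** *There is an $\varepsilon$-DP one-unit scheme, with decoders for all $\mu\in[0,1]$, such that $v(\mu,y)\le A+L(y-\mu)^2$, where $A\asymp\eta N+\mathbb I(M<K)/M^2$ and $L\lesssim\Lambda$.*

*Proof.* If $M<8N$, round to $\lceil M\rceil$ equally spaced levels and use (4), with $L=0$. Otherwise we use Digit-DP, with parameters chosen below.

*The decoder.* Let $x'$ be the integer nearest to $(Q-1)\mu$, with digits $x'_k$. Put $t_0=t_B=0$. For $0<k<B$, let $t_k\in\{-1,0,1\}$ be the integer nearest to $(x_{k-1}-x'_{k-1})/R$. Define the signed digits

$$e_k=x_k-x_k'+t_k-Rt_{k+1},\qquad\text{so that}\qquad x-x'=\sum_ke_kR^k.$$

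The digit $e_k$ depends on $x$ only through $x_k$ and $x_{k-1}$, and $|e_k|\le R/2+1$ for $k<B-1$. If $k^*$ is the highest nonzero position, then $\sum_{k<k^*}|e_k|R^k\le\frac57R^{k^*}$, because $R\ge8$. Hence

$$\sum_k|e_k|R^k\le6|x-x'|\le12\,|x-(Q-1)\mu|.\tag{5}$$

Call $j=B-1-k$ the *depth* of position $k$. For every digit string,

$$|e_k|R^k\le2QR^{-j}.\tag{6}$$

Say that $W$ *covers* $k$ if it contains $k$ and, when $k>0$, also $k-1$. Let $p_k$ be the probability of this event. Then

$$F_W=\sum_{k\text{ covered by }W}\frac{e_kR^k}{p_k}$$

is a function of the digits in $W$. Using the estimate in (4), set $T_\mu=(x'+\hat F_W)/(Q-1)$. Averaging over the response, then over $W$, then over the rounding shows that $T_\mu$ is unbiased.

Let $\ell=\max_k(1/p_k-1)$. Let $\xi\le\mathbb I(Q<K)/Q^2$ be the variance of $x/(Q-1)$. Let $q_W\le2Q$ be the number of strings on $W$. Our choices will satisfy $Q\le\min\{K,2/\eta\}$, so $q_W\eta\le4$. The law of total variance, Minkowski's inequality, (4) and (5) now give

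$$v(\mu,y)\lesssim\ell\,(y-\mu)^2+(1+\ell)\,\xi+\frac\eta{Q^2}\,\mathbb E_W\big[q_W\max F_W^2\big].\tag{7}$$

*Case 1: $N\ge M^{5/6}$.* Take $Q=\lceil M\rceil$ and $R=\lceil M/N\rceil$, and let $W$ omit one uniformly random position. Since $R\le(M/N)^2$, we have $B\ge3$ and

$$\frac1B\lesssim\frac{\log(M/N)}{\log M}\le\Lambda.$$

Also $p_k\ge1-2/B\ge1/3$, so $\ell\le6/B$. Every digit has at least $R$ values, so $q_W\le2Q/R\le4N$. By (6), $|F_W|\lesssim Q$. Now (7) gives the claim.

*Case 2: $N<M^{5/6}$.* Here $\Lambda\ge\log(6/5)$. Take $Q=\min\{K,\lceil M^2\rceil\}$, $R=8$ and $a=\max\{1,\lfloor\log_8N\rfloor\}$. For $l\ge0$, let $W_l$ be the set of positions with depth in $[(2^l-1)a,\ (2^{l+1}-1)a]$. The number $H$ of nonempty windows satisfies

$$H\le1+\log_2(1+B/a)\lesssim\Lambda.$$

Choose $W_l$ with probability $\pi_l\ge\frac1{2H}+2^{-l-2}$, for $0\le l<H$. Every position is covered by some window, so $\ell\le2H$. It follows that

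$$(1+\ell)\xi\lesssim\Lambda\,\frac{\mathbb I(M<K)}{M^4}\lesssim\frac{\mathbb I(M<K)}{M^2}.$$

We have $q_{W_l}\lesssim8^{2^la}$, and (6) gives $|F_{W_l}|\lesssim Q\,8^{-(2^l-1)a}/\pi_l$. The last term of (7) is therefore at most a constant times

$$\eta\sum_{l\ge0}2^l\,8^{(2-2^l)a}\lesssim\eta\,8^a\lesssim\eta N.\qquad∎$$

**Finding the guess.** Each unit runs the randomizer of Lemma A.2 independently. Consider a group with mean $\bar y$, and let $s^2$ be the average of $(y_i-\bar y)^2$ over the group. The analyst orders the group at random and cuts it into two halves. With $\omega=1/(4+4L)$ and $\mu_0=0$, it computes along each half

$$\mu_t=\text{the projection onto }[0,1]\text{ of }(1-\omega)\mu_{t-1}+\omega\,T_{\mu_{t-1}}(O_t).$$

Let $E_t=\mathbb E(\mu_t-\bar y)^2$. Unbiasedness, convexity and Lemma A.2 give

$$E_t\le(1-\omega)E_{t-1}+\omega s^2+\omega^2(A+2LE_{t-1}+2Ls^2)\le\Big(1-\frac\omega2\Big)E_{t-1}+\frac32\omega s^2+\omega^2A.$$

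So $E_t\le(1-\omega/2)^t+3s^2+2\omega A$. Recall that $A\gtrsim e^{-\varepsilon}$ and $L\lesssim\log(2+\varepsilon)$. If $C_0$ is large, the final value in each half therefore satisfies $LE_t\lesssim A+Ls^2$.

Set $\hat y_i=T_\mu(O_i)$, where $\mu$ is the final value from the half that does not contain $i$. The average of $\mathbb E(\hat y_i-y_i)^2$ over the group is then $O(A+Ls^2)$.

Given the orders and the reports from all second halves, the errors in all first halves are independent and centered. The same holds with the halves exchanged. The scheme is therefore valid. Given $z$, every segment has mean squared error at most $2\sum_iw_i^2\,\mathbb E(\hat y_i-y_i)^2$. By (3), ${\rm Gap}\lesssim A+L\Phi\lesssim V_{\rm blind}$. ∎

### A.5 Reduction to one unit

**Lemma A.3.** *Let $\pi$ be a law of $(\mu,y)$ on $\mathcal Y^2$ with $\mathbb E_\pi(y-\mu)^2\le\phi/64$. Assume one of the following:*

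- *(a) the setting of Theorem 4.1, with $\mu=0$ almost surely;*
- *(b) the setting of Theorem 4.2, with $n$ large in terms of $\pi$, $\phi$ and $m$.*

*If ${\rm Gap}\le G$ on all experiments of that setting with $\Phi\le\phi$, then some one-unit scheme with the same privacy parameters has $\mathbb E_\pi v\le32G$.*

*Proof.* Let $\mathcal S$ be a uniformly random segment, and let $\chi_i=2\,\mathbb I(i\in\mathcal S)-1$. Define $\hat y_i=\frac2{w_i}\mathbb E_{\mathcal S}[\chi_i\hat\tau_{\mathcal S}]$, after averaging out any randomness of the estimators. By validity, $\hat y_i$ is unbiased for $y_i$. By Bessel's inequality,

$$\frac14\sum_iw_i^2(\hat y_i-y_i)^2\le\mathbb E_{\mathcal S}\big(\hat\tau_{\mathcal S}-\hat\tau^{\rm NoDP}_{\mathcal S}\big)^2.\tag{8}$$

Draw the pairs $(\mu_j,y_j)$ independently from $\pi$, and set $y_j(0)=y_j(1)=y_j$. In case (a), use the given design. In case (b), cluster the units by $\mu_j$ and let the $z_j$ be independent fair bits. Given the counts $n_{a,c}$, this is the design of Section 2.

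Call the resulting experiment *good* if $\sum_j(y_j-\mu_j)^2\le n\phi/8$. In case (b), also require that each group has at least $m$ units and at least a third of its cluster. In a good experiment, $\frac1{4n}\le w_i^2/\kappa\le\frac4n$. Hence

$$\Phi\le\frac8n\sum_j(y_j-\mu_j)^2\le\phi,$$

and (8) gives $\frac1n\sum_i\mathbb E(\hat y_i-y_i)^2\le16G$.

Let $\mathcal E_i$ be the event that the experiment is good for every value of $(\mu_i,y_i)$ in the support of $\pi$. This event does not depend on $(\mu_i,y_i)$. By Markov's inequality, $\sum_{j\ne i}(y_j-\mu_j)^2\le n\phi/16$ with probability at least $3/4$. Since $n\phi/16\ge1$, we get $\mathbb P(\mathcal E_i)\ge1/2$, using the law of large numbers in case (b).

On input $y$, the randomizer picks $i$ uniformly and draws $z$ and the other pairs conditionally on $\mathcal E_i$. It runs the mechanism with $y_i=y$, and outputs the release, $i$, $z$ and the other pairs. In neither case does it need $\mu_i$.

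The decoder $T_\mu$ sets $\mu_i=\mu$ and returns $\hat y_i$. For a guess of probability zero, reuse any other decoder. Privacy and unbiasedness are inherited. Conditioning on $\mathcal E_i$ costs a factor of at most two, so $\mathbb E_\pi v\le32G$. ∎

### A.6 Proof of Theorem 4.1

Consider any $(\varepsilon,\delta)$-DP one-unit scheme, and write $T=T_0$ and $v(y)=v(0,y)$.

**Two points.** Let $p_0,p_1$ be the output densities at $y=0$ and $y=1$. Write $|p_1-p_0|=r+r'$, where $r=\min\{|p_1-p_0|,\,p_0/\eta\}$. Then $\int r^2/p_0\le\min\{\eta^{-2},2/\eta\}$. Also

$$r'\le(p_1-e^\varepsilon p_0)_++(p_0-e^\varepsilon p_1)_+,$$

so $\int r'\le2\delta$. By Cauchy–Schwarz,

$$1=\int T(p_1-p_0)\le\sqrt{v(0)\min\{\eta^{-2},2/\eta\}}+\sqrt{2\delta\,(v(0)+v(1)+1)}.\tag{9}$$

Thus either $v(0)\gtrsim\eta^2+\eta$ or $v(0)+v(1)\ge1/(16\delta)$.

**Many points.** Let $N$ be an integer with $1\le N\le K/2$. Take a progression of $2N$ points with step $h\ge1/(4N)$, and let $\mathcal G$ be its upper half. For $y\in\mathcal G$, the intervals $(y-h/2,y+h/2)$ are disjoint and lie above $1/8$.

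Suppose the average of $v$ over $\mathcal G$ is at most $h^2/16$. Then at least half of the points of $\mathcal G$ have $v(y)\le h^2/8$. By Chebyshev's inequality, each of these sends $T$ into its own interval with probability at least $1/2$. By privacy, input $0$ sends $T$ into each such interval with probability at least $e^{-\varepsilon}/4$. Hence $v(0)\ge Ne^{-\varepsilon}/512$.

**Combining the bounds.** Let $\pi$ have $\mu=0$. Let it put mass $\phi/128$ on $y=1$, mass $\phi/128$ uniformly on $\mathcal G$, and the rest on $y=0$. We have shown that

$$\mathbb E_\pi v\gtrsim\min\{\eta^2+\eta,\ \phi/\delta\}+\min\{\phi/N^2,\ Ne^{-\varepsilon}\}.$$

Put $X=\min\{K,(\phi/\eta)^{1/3}\}$. If $X\ge2$, then $\eta\le1/8$, and $N=\lfloor X/2\rfloor$ makes the second term $\gtrsim\eta X$. If $X<2$, then $V_{\rm aware}\lesssim\eta^2+\eta$, and we take $N=1$. In both cases $\mathbb E_\pi v\gtrsim\min\{V_{\rm aware},\phi/\delta\}$. Lemma A.3(a) completes the proof. ∎

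### A.7 Proof of Theorem 4.2

**Lemma A.4.** *Suppose an $\varepsilon$-DP one-unit scheme satisfies $v(\mu,y)\le A+L(y-\mu)^2$ on $\mathcal Y^2$, with $L\ge0$. Then $A+L\phi\gtrsim V_{\rm blind}$.*

We first deduce the theorem. Under pure privacy, a decoder with finite variance at one input has finite variance at all inputs. The finite profiles $v$ of one-unit schemes form a convex set, since schemes can be mixed with a public coin. The laws $\pi$ with $\mathbb E_\pi(y-\mu)^2\le\phi/64$ form a compact convex set.

For a fixed $v$, linear programming duality gives

$$\max_\pi\mathbb E_\pi v=\min\big\{A+L\phi/64:\ L\ge0,\ v(\mu,y)\le A+L(y-\mu)^2\text{ on }\mathcal Y^2\big\}.$$

By Lemma A.4, this is $\gtrsim V_{\rm blind}$. By the minimax theorem, a single $\pi$ satisfies $\mathbb E_\pi v\gtrsim V_{\rm blind}$ for every $v$. Now apply Lemma A.3(b). ∎

**Proof of Lemma A.4.** By (9) with $\delta=0$, we have $A\ge\max\{\eta^2,\eta/2\}$. If $A>1/4$, the choice $N=M=2$ in (2) shows that $V_{\rm blind}\lesssim A$. Otherwise $\eta\le1/2$, and we put $M=\min\{K,A^{-1/2}\}$, so that $\mathbb I(M<K)/M^2\le A$. If $M<32$, the choice $N=M$ again shows that $V_{\rm blind}\lesssim A$.

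So assume $D=\lfloor\log_2M\rfloor\ge5$, and put $N_0=4Ae^\varepsilon\ge2$. Restrict inputs and guesses to a progression of $2^D$ points with step $h\ge2^{-D-1}$. Divide inputs, guesses and decoders by $h$. The inputs are now $\{0,\dots,2^D-1\}$, and

$${\rm Var}(T_\mu\mid y)\le4+L(y-\mu)^2.\tag{10}$$

Let $\nu$ be the pointwise maximum of the $2^D$ output laws. Let $f_o(y)$ be the density, with respect to $\nu$, of output $o$ on input $y$. Then $e^{-\varepsilon}\le f_o(y)\le1$ and $\max_yf_o(y)=1$. The variance bound at $y=\mu$ gives

$$\int(T_\mu-\mu)^2\,d\nu\le e^\varepsilon A/h^2\le N_04^D.\tag{11}$$

We prove two bounds on $L$. The first is useful when $L$ is large, and the second when it is small.

**Step 1: summing over scales.** For $0\le j<D$, let $I$ be a dyadic interval of $2^{D-j}$ inputs, and let $\mu$ be its left endpoint. Let $f_o(I)$ be the average of $f_o$ on $I$. Write the averages on its right and left halves as $f_o(I)\pm\Delta_o(I)$. Unbiasedness gives

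$$\int(T_\mu-\mu)\,\Delta_o(I)\,d\nu=|I|/4.$$

With $t_j=4^{-j}/N_0$, (10) and (11) give

$$\int(T_\mu-\mu)^2\,(f_o(I)+t_j)\,d\nu\le(L+3)|I|^2.$$

By Cauchy–Schwarz,

$$\int\frac{\Delta_o(I)^2}{f_o(I)+t_j}\,d\nu\ge\frac1{16(L+3)}.\tag{12}$$

To add these inequalities, define on $[0,1]$ the potentials

$$\Psi_j(x)=\frac{x\log(1+x/t_j)}{\ell_j},\qquad\ell_j=\log(1+1/t_j).$$

They satisfy $0\le\Psi_j(x)\le\Psi_{j+1}(x)\le x$. For the middle inequality, note that $u\mapsto\log(1-x+xe^u)$ is convex and vanishes at $0$. Its ratio to $u$ is therefore nondecreasing, and we evaluate this ratio at $u=\ell_j$.

Moreover, $\Psi_j''(x)\ge1/(\ell_j(x+t_j))$. When $x\pm\Delta\in[0,1]$, both points are at most $2x$, so

$$\frac{\Psi_j(x+\Delta)+\Psi_j(x-\Delta)}2-\Psi_j(x)\ge\frac{\Delta^2}{4\ell_j(x+t_j)}.$$

Average over the intervals at each level and telescope. For every $o$, this gives

$$\sum_{j<D}\frac1{4\ell_j}\,2^{-j}\sum_{|I|=2^{D-j}}\frac{\Delta_o(I)^2}{f_o(I)+t_j}\le2^{-D}\sum_yf_o(y).$$

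The right side integrates to one. By (12), $\sum_{j<D}1/\ell_j\le64(L+3)$. Now $\ell_j\le2(\log N_0+j\log2)$ and $N_02^D\ge M$. Comparing the sum with an integral yields

$$\log\frac{\log M}{\log N_0}\le128(L+3).\tag{13}$$

**Step 2: an entropy bound.** Assume $L\le1/256$. We use the identity of Guo et al. (2005): if $Y$ has finite variance and $Z$ is an independent standard normal variable, then, in nats,

$$I(Y;Y+Z)=\frac12\int_0^1\mathbb E\,{\rm Var}\big(Y\mid Y+Z/\sqrt t\big)\,dt.$$

Let $Y$ be a uniform input and $O$ its output, with $Z$ independent of both. The input $\mu$ nearest to $Y+Z/\sqrt t$ satisfies $|Y-\mu|\le2|Z|/\sqrt t$. Estimating $Y$ by $T_\mu(O)$ and using (10), we get

$$\mathbb E\,{\rm Var}\big(Y\mid O,\ Y+Z/\sqrt t\big)\le\min\{4^D,\ 4+4L/t\}.$$

Apply the identity conditionally on $O$, and split the integral at $4^{-D}$. This gives $I(Y;Y+Z\mid O)\le3+3LD$. Since $Y$ is an integer, $H(Y\mid Y+Z)$ is at most the entropy of the integer nearest to $Z$. Hence $H(Y\mid O)\le C_1+3LD$ for an absolute constant $C_1$.

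Put $F_o=\sum_yf_o(y)\ge1$. Every posterior probability given $o$ is at most $1/F_o$, so $\mathbb E\log F_O\le H(Y\mid O)$. By Markov's inequality, $F_O\le e^{4C_1+12LD}$ with probability at least $3/4$.

Next, given $Y\ge2^{D-1}$, Chebyshev's inequality and (10) bound the probability of $T_0<2^{D-2}$ by $64\cdot4^{-D}+16L\le1/8$. So $T_0\ge2^{D-2}$ with probability at least $3/8$.

Both events hold together with probability at least $1/8$. The law of $O$ is $2^{-D}F_o\,d\nu$, so (11) gives

$$N_04^D\ge\mathbb E\Big[T_0^2\,\frac{2^D}{F_O}\Big]\ge\frac18\cdot\frac{4^D}{16}\cdot2^De^{-4C_1-12LD}.$$

Thus, for an absolute constant $C_2\ge1$,

$$C_2N_0\ge M^{1-18L}.\tag{14}$$

**Step 3: conclusion.** Take $N=\min\{M,C_2N_0\}$ in (2). Then $\eta N\lesssim A$, because $\eta e^\varepsilon=1+\eta\le3/2$. If $L\le1/256$, (14) gives $\log(\log M/\log N)\le36L$. If $L>1/256$, (13) gives $\log(\log M/\log N)\lesssim L$. In both cases $V_{\rm blind}\lesssim A+L\phi$. ∎

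### A.8 Proof of Corollary 4.3

For bounded $\varepsilon\ge1$, both rates are of constant order. So let $\varepsilon$ be large, and write $\phi=\varepsilon\eta^{2/3}/t$.

**Lower bound.** Take $t=1$ and $K\ge\eta^{-1/3}$. Every pair in (2) satisfies one of the following:

- $N\ge\eta^{-1/3}/2$;
- $M<\eta^{-1/3}$;
- $\log(\log M/\log N)\gtrsim1/\varepsilon$.

In each case the objective is $\gtrsim\eta^{2/3}$. On the other hand, $V_{\rm aware}\lesssim\varepsilon^{1/3}\eta^{8/9}$.

**Upper bound.** If $K\eta$ attains the minimum in (1), then $N=M=K$ shows that the ratio is at most one. Otherwise $V_{\rm aware}\ge\eta+(\varepsilon/t)^{1/3}\eta^{8/9}$. We may ignore the constraint $M\le K$ in (2), because truncating $N$ and $M$ at $K$ increases no term.

- For $t\le1$, the choice $N=M=\eta^{-1/3}$ gives $V_{\rm blind}\lesssim\eta^{2/3}$.
- For $1\le t\le\eta^{-1/6}$, the choice $N=\eta^{-1/3}/t$ and $M=\sqrt t\,\eta^{-1/3}$ gives $V_{\rm blind}\lesssim\eta^{2/3}(1+\log t)/t$.
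- For larger $t$, monotonicity in $\phi$ gives $V_{\rm blind}\lesssim\varepsilon\eta^{5/6}$.

In every case the ratio is $O(\eta^{-2/9}\varepsilon^{-1/3})$. ∎
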